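# Flattening Stacked ReLU Recurrent Networks with Less Delay: A Tight Trade-off between Delay and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A stacked recurrent neural network (RNN) with $k$ layers of $n$ units can be rewritten as a single-layer RNN whose output is delayed by $k-1$ steps. In this work, we determine the cost of shortening this delay for ReLU networks. A delay of one step always suffices, whereas a delay of zero can be impossible at any width. For every delay $2\le d\le k-2$, we prove that the number of units needed in the worst case is $2^{\Theta(nk/d+\log k)}$. The simulation is exact, and its size does not depend on the sequence length, the input dimension or the weights. For fixed $n$, it follows that polynomial width allows delay $\Theta(k/\log k)$ and no less. For wide layers, saving even one step can require $2^{n/4}$ units. For tanh networks, no step can be saved in general.

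## 1. Introduction

Stacking is the usual way to give a recurrent network depth (Schmidhuber, 1992; Graves, 2013). Each layer adds a non-linearity between the latest input and the output, and each keeps its own memory. For linear RNNs, Lizaire et al. (2026) show that every added layer increases expressivity at fixed width.

Turek et al. (2020) showed that depth in layers can be exchanged for time. Their main theorem turns a stack of $k$ layers with $n$ units each into one recurrent layer with $kn$ units, whose output arrives $k-1$ steps late. Since a streaming application must wait for these steps, it is natural to ask whether a wider layer could answer sooner, and how wide it would have to be.

Two lines of work on feedforward networks bear on this question. The first shows that every ReLU network equals one with two hidden layers (Brunck et al., 2026), and that the maximum of $p$ numbers can be computed in this way with $2^{O(p\log p)}$ units (Zimmermann, 2026). Together with the theorem of Turek et al., this readily gives constant delay at some finite width. It does not tell how the width depends on the delay.

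The second line gives lower bounds. Counting linear regions shows that reducing a network of width $n$ from $k$ to $d+1$ hidden layers can require width $n^{\Omega(k/d)}$ (Montúfar et al., 2014; Telgarsky, 2016; Arora et al., 2018). Safran (2026) proved that removing a single layer at fixed depth can require width $2^{\Omega(n^{1/4})}$, even for approximation.

In this paper we prove upper and lower bounds whose exponents match. The number of units needed to flatten every ReLU stack with $k\ge3$ layers of $n\ge2$ units is as follows.

| Delay | Units needed in the worst case |
|---|---|
| $d=0$ | no finite number suffices |
| $d=1$ | between $2^{\Omega(nk)}$ and $2^{O(nk\log(nk))}$ |
| $2\le d\le k-2$ | $2^{\Theta(nk/d+\log k)}$ |
| $d\ge k-1$ | between $kn$ and $k(n+1)$ |

The upper bound shortens groups of layers while keeping their feedback loops running at full rate. The lower bound rests on a new construction in which every unit of every layer contributes to the exponent. For exact computation, it also improves both feedforward lower bounds above to $2^{\Omega(nk/d)}$.

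## 2. Background

Given inputs $x_t\in\mathbb R^q$, a single-layer RNN with $N$ units computes

$$\hat h_t=f(\hat W_x x_t+\hat W_h\hat h_{t-1}+\hat b_h),\qquad \hat y_t=\hat W_o\hat h_t+\hat b_o. \tag{1}$$

A stacked RNN with $k$ layers of $n$ units sets $h_t^{(0)}=x_t$ and computes

$$h_t^{(i)}=f\big(W_x^{(i)}h_t^{(i-1)}+W_h^{(i)}h_{t-1}^{(i)}+b_h^{(i)}\big),\qquad y_t=W_oh_t^{(k)}+b_o. \tag{2}$$

Initial states are arbitrary real vectors. We omit the output non-linearity, since our upper bounds hold with any such function and our lower bounds with any injective one. Except in Section 3.4 and Appendix F, $f$ is the ReLU $\sigma(z)=\max(z,0)$. Logarithms are in base 2, and the constants in $O$, $\Omega$ and $\Theta$ are absolute unless a parameter is said to be fixed.

A *d-RNN* with delay $d$ is a network (1) whose answer for time $t$ is read at time $t+d$. It is *equivalent* to the stack (2) if, for every $T$ and every input $x_1,\dots,x_T$ padded with $d$ zeros,

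$$\hat y_{t+d}=y_t\qquad(1\le t\le T).$$

We use one external result.

**Fact 1** (Zimmermann, 2026). *For every $p\ge1$, the function $\max(z_1,\dots,z_p)$ is a linear combination of at most $(6p)^p$ functions of the form*

$$\sigma\Big(\sum_{i,j}c_{ij}\max(z_i,z_j)\Big).$$

For $p\ge 3$ this is the dictionary sufficiency theorem of that paper. The dictionary has at most $p!\,6^{p-2}+2p+\binom p2$ elements. Each is the ReLU of a linear combination of the $z_i=\max(z_i,z_i)$ and the $\sigma(z_i-z_j)=\max(z_i,z_j)-z_j$. For $p\le2$, use $z=\sigma(z)-\sigma(-z)$.

## 3. Trading Delay for Width

Let $\mathcal N(k,n,d)$ be the least $N$ such that every stack with $k$ layers of $n$ units has an equivalent d-RNN with delay at most $d$ and at most $N$ units. The stacks range over all input and output dimensions, weights and initial states. If there is no such $N$, we write $\mathcal N(k,n,d)=\infty$.

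### 3.1. Stacked RNNs are d-RNNs with Short Delay

We divide the stack into groups of consecutive layers. Let $s_t$ be the joint state of a group of $r$ layers, and let $v_t$ be the signal entering it. A shallow network for one update of $s_t$ needs several hidden layers, so a single recurrent layer cannot evaluate it before the next input arrives. We therefore advance the state by $L$ steps at once:

$$s_t=\Phi(s_{t-L},v_{t-L+1},\dots,v_t). \tag{3}$$

The map $\Phi$ is deep, but it contains only about $Lrn$ units. Suppose that we rewrite it with $L$ hidden layers,

$$\Phi(u)=C\,\sigma\big(B_L\cdots\sigma(B_1u)\big). \tag{4}$$

We give each hidden layer a block $a^j$ of recurrent units:

$$a_t^1=\sigma\big(B_1(Ca_{t-1}^L,v_{t-L+1},\dots,v_t)\big),\qquad a_t^j=\sigma(B_ja_{t-1}^{j-1})\quad(2\le j\le L). \tag{5}$$

A new evaluation of $\Phi$ starts at every step, and $s_{t-L}$ is ready just when it is needed. The group thus costs $L$ steps instead of $r$. This scheduling is the look-ahead technique for recursive filters (Parhi and Messerschmitt, 1989). The groups are then chained as the individual layers are in Turek et al. (2020).

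**Theorem 1.** *There is an absolute constant $C_0$ such that every ReLU stack with $k\ge2$ layers of $n$ units has equivalent d-RNNs of each of the following kinds:*

*(a) delay $1$ and $2^{O(nk\log(nk))}$ units;*

*(b) for each $2\le d\le k$, delay at most $d$ and at most $d\,2^{C_0nk/d}$ units;*

*(c) delay $k-1$ and $k(n+1)$ units.*

*These networks have initial state zero and are correct under any padding. Further, for each layer $i$, the state $h_t^{(i)}$ is a fixed linear function of $\hat h_{t+e_i}$, where $e_i$ is at most the delay.*

*Proof.* See Appendix A. ∎

The construction needs two lemmas. The first deals with the start of the sequence, where (3) refers to negative times. It also removes the hypothesis on initial states in the theorem of Turek et al., which cannot always be met, contrary to their Lemma 1. For example, take $k=2$, $n=1$, $W_x^{(2)}=W_h^{(2)}=0$ and $b_h^{(2)}=1$. Their second block equals $1$ after one step, so it cannot equal $h_0^{(2)}=0$.

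**Lemma 1.** *For $0\le i\le k$, put $p_t^{(i)}=(h_t^{(i)},1)$ if $t\ge1$, and $p_t^{(i)}=0$ if $t\le0$. There are matrices, independent of the input, such that*

$$p_t^{(i)}=\sigma\big(\tilde W_x^{(i)}p_t^{(i-1)}+\tilde W_h^{(i)}p_{t-1}^{(i)}\big)\qquad(1\le i\le k,\ t\in\mathbb Z). \tag{6}$$

*Proof.* See Appendix B. ∎

The second lemma supplies (4). A *circuit* with $M$ units is a map $u\mapsto(\sigma(z_1),\dots,\sigma(z_M))$, where

$$z_j=\ell_j(u)+\sum_{i<j}a_{ji}\,\sigma(z_i)$$

and the $\ell_j$ are linear.

**Lemma 2.** *For $L\in\{2,3\}$, every circuit with at most $M\ge2$ units can be written in the form (4) with at most $S_L(M)$ hidden units in total, where*

$$S_2(M)=2^{O(M\log M)},\qquad S_3(M)=2^{O(M)}.$$

*Proof.* See Appendix C. ∎

This auxiliary lemma combines Fact 1 with a quantitative form of the reduction to maxima due to Wang and Sun (2005); see also Hertrich et al. (2021). Our count sweeps along a fixed direction, in the spirit of the signed decompositions of Lawrence (1991).

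### 3.2. The Width Cannot Be Reduced

We now show that the exponent in Theorem 1(b) is the correct one.

**Theorem 2.** *Let $k,n\ge2$.*

*(a) $\mathcal N(k,n,0)=\infty$.*

*(b) If $n\ge8$ and $1\le d\le k-2$, then*

$$\mathcal N(k,n,d)\ \ge\ 2^{\frac n4\left\lfloor\frac{k-2}{d}\right\rfloor}.$$

*(c) For every $d$, we have $\mathcal N(k,n,d)\ge kn$ and $\mathcal N(k,n,d)\ge2^{k/(d+1)}-1$.*

*Proof.* See Appendix D. ∎

Part (a) is the obstruction of Mukherjee and Basu (2017), and the last bound in (c) is the usual sawtooth argument (Telgarsky, 2016). The main statement is (b).

Its proof follows the strategy of Safran (2026), who builds on Safran et al. (2024). One makes many small copies of a hard function, placed so that any hyperplane meets few of them. The first layer of a narrow network is then affine on some copy and can be removed. Safran obtains $2^m$ copies in general position from one layer of $O(m^4)$ units. To reach the exponent $nk/d$, we need layers of only $O(m)$ units, and we need the gains of successive layers to multiply. The next lemma achieves both by asking for less than general position.

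**Lemma 3.** *Let $m,r\ge1$ and $I=(-1,1)^m$. There are a ReLU network $\Gamma:\mathbb R^m\to\mathbb R^m$, with $r$ hidden layers of $4m$ units, and a family of $4^{mr}$ open convex subsets of $I$ such that:*

*(i) $\Gamma$ maps each of these sets affinely and bijectively onto $I$;*

*(ii) every affine hyperplane meets at most $2^{(m-1)r}$ of them.*

*Proof.* See Appendix E. ∎

The network is a generic perturbation of an iterated sawtooth. If many preimages of a point stay on a common hyperplane under all small perturbations, then the activations of every layer have low rank on those preimages. This restricts the choice of preimage at each of the $r$ layers.

### 3.3. Complexity

The two theorems give the trade-off.

**Corollary 1.** *For all $n\ge2$ and $2\le d\le k-2$,*

$$\log\mathcal N(k,n,d)=\Theta\Big(\frac{nk}{d}+\log k\Big).$$

*The lower bound also holds for $d=1$ and $k\ge3$.*

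*Proof.* The upper bound is Theorem 1(b). Write $\mathcal N=\mathcal N(k,n,d)$, with $1\le d\le k-2$. Theorem 2(c) gives $\log\mathcal N\ge\log k$. For $n\ge8$, apply Theorem 2(b) and $\lfloor(k-2)/d\rfloor\ge k/(6d)$. For $n<8$, Theorem 2(c) gives $\mathcal N^2\ge\mathcal N+1\ge2^{k/(d+1)}$, so $\log\mathcal N\ge nk/(28d)$. ∎

There are two regimes. For fixed $n\ge2$ and $\varepsilon>0$, the least delay that $k^{1+\varepsilon}$ units can guarantee is $\Theta(k/\log k)$. Narrow stacks can therefore be flattened with sublinear delay at almost linear width. If instead $n/\log k\to\infty$, every delay below $k-1$ requires $2^{n/4}$ units in the worst case, which is superpolynomial in $kn$. In that regime, the delay of Turek et al. is optimal among all constructions of polynomial size.

### 3.4. Relation to Other Activations

Corollary 1 also holds for the leaky ReLU $f(z)=\max(z,az)$, with $0<a<1$ and $n\ge4$. Indeed,

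$$f(z)=\sigma(z)-a\sigma(-z),\qquad \sigma(z)=\frac{f(z)+af(-z)}{1-a^2},$$

so a unit of either kind can be replaced by two units of the other in (1) and (2).

Some restriction on the activation is necessary, as the singularity method of Fefferman (1994) shows; see also Vlačić and Bölcskei (2021).

**Proposition 1.** *For $f=\tanh$ and every $k\ge2$, there is a stack with $k$ layers of one unit that has no equivalent d-RNN of delay less than $k-1$, at any width.*

*Proof.* See Appendix F. ∎

## 4. Conclusions

We have shown that the delay needed to flatten a ReLU stack can be chosen anywhere from $1$ to $k-1$. For $2\le d\le k-2$, we have determined the logarithm of the required width up to a constant factor. At $d=1$, our bounds differ by a factor $\log(nk)$ in the exponent, which is inherited from Fact 1. All of these results concern exact representation with real weights, and they make no claim about training.

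## A. Theorem 1 Proof

Fix an infinite input sequence and use the form (6) of the stack. Choose $L\in\{2,3\}$ and $1\le\kappa\le k$. Divide the layers into $\kappa$ nonempty consecutive groups of at most $r=\lceil k/\kappa\rceil$ layers.

**One group.** Let $s_t$ be the concatenation of the vectors $p_t^{(i)}$ in the group. If $i_0$ is its first layer, put

$$v_t=\tilde W_x^{(i_0)}p_t^{(i_0-1)}\in\mathbb R^{n+1}.$$

Both $s_t$ and $v_t$ vanish for $t\le0$. Unrolling (6) for $L$ steps gives (3) for all $t\in\mathbb Z$. The coordinates of $\Phi$ are among the outputs of a circuit with at most $Lr(n+1)$ units, ordered by time and then by layer. Lemma 2 therefore gives (4).

We build a module from the blocks $a^1,\dots,a^L$ of (5) and a shift register

$$\rho_t^1=\sigma\big((v_t,-v_t)\big),\qquad \rho_t^j=\sigma(\rho_{t-1}^{j-1})\quad(2\le j\le L-1).$$

All these vectors are set to zero for $t\le0$. There are no biases, so the update equations hold for all $t\in\mathbb Z$. For $1\le j\le L-1$, the vector $v_{t-j}$ is the difference of the two halves of $\rho_{t-1}^j$. Hence the state of the module at time $t$ is the ReLU of a linear function of $v_t$ and its own state at time $t-1$.

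We claim that

$$Ca_{t+L-1}^L=s_t\qquad(t\in\mathbb Z). \tag{7}$$

For $t\le0$ we have $a_t^1=0$, hence $a_{t+L-1}^L=0$, and both sides vanish. For $t\ge1$, induction gives $Ca_{t-1}^L=s_{t-L}$. By (4), (5) and (3),

$$Ca_{t+L-1}^L=\Phi(Ca_{t-1}^L,v_{t-L+1},\dots,v_t)=s_t.$$

**Chaining the groups.** Let $\hat h_\tau$ be the concatenation, over $\gamma=1,\dots,\kappa$, of the state of module $\gamma$ at time $\tau-L(\gamma-1)$. Then $\hat h_0=0$. By (7), the state of group $\gamma$ at time $t$ is a linear function of $\hat h_{t+L\gamma-1}$.

Consider the update at a step $\tau\ge1$. The first module needs $\tilde W_x^{(1)}(x_\tau,1)$, which is affine in $x_\tau$. A module $\gamma>1$ needs a linear function of the state of group $\gamma-1$ at time $t=\tau-L(\gamma-1)$. This state is a linear function of $\hat h_{t+L(\gamma-1)-1}=\hat h_{\tau-1}$. Thus $\hat h_\tau$ satisfies a recurrence of the form (1).

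For each layer $i$ in group $\gamma$, we can read $h_t^{(i)}$ linearly from $\hat h_{t+L\gamma-1}$. In particular, we can choose the output weights so that $\hat y_{t+L\kappa-1}=y_t$. This holds for every infinite input sequence, and $y_t$ depends only on $x_1,\dots,x_t$, so the padding is irrelevant. The number of units is at most

$$\kappa\Big(S_L\big(L(n+1)\lceil k/\kappa\rceil\big)+2(L-1)(n+1)\Big).$$

**Choice of parameters.** For (a), take $L=2$ and $\kappa=1$.

For (b), take $L=3$ and $\kappa=\lfloor(d+1)/3\rfloor$. The delay is $3\kappa-1\le d$. Since $d/5\le\kappa\le d\le k$, we have $\lceil k/\kappa\rceil\le6k/d$. The argument of $S_3$ is then at most $36nk/d$, which gives the bound.

For (c), use the same construction with $L=1$ and $\kappa=k$. Now $\Phi(s,v)=\sigma(v+\tilde W_h^{(i)}s)$ already has the form (4) with $n+1$ units, and no register is needed. ∎

## B. Lemma 1 Proof

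Put $c_i=W_h^{(i)}h_0^{(i)}$ and

$$\tilde W_x^{(i)}=\begin{bmatrix}W_x^{(i)}&b_h^{(i)}+c_i\\0&1\end{bmatrix},\qquad \tilde W_h^{(i)}=\begin{bmatrix}W_h^{(i)}&-c_i\\0&0\end{bmatrix}.$$

For $t\le0$, both sides of (6) vanish. For $t=1$, the recurrent term is zero, and $c_i$ supplies the contribution of the initial state in (2). For $t\ge2$, the terms $c_i$ and $-c_i$ cancel and we again obtain (2). The last coordinate equals $1$ for every $t\ge1$. ∎

## C. Lemma 2 Proof

**Reduction to maxima.** We may assume that there are exactly $M$ units. Regard $\beta=(\ell_1(u),\dots,\ell_M(u))$ as a free variable in $\mathbb R^M$. For $P\subseteq\{1,\dots,M\}$, define linear forms and an open cone by

$$z_j^P(\beta)=\beta_j+\sum_{i<j,\ i\in P}a_{ji}z_i^P(\beta),$$

$$K_P=\{\beta:\ z_j^P(\beta)>0\text{ for }j\in P,\ \ z_j^P(\beta)<0\text{ for }j\notin P\}.$$

Induction on $j$ shows that $z_j=z_j^P$ on $K_P$. In particular, the cones are disjoint. A point outside all the hyperplanes $z_j^P=0$ lies in the cone with $P=\{j:z_j(\beta)>0\}$.

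Each $z_j^P$ is $\beta_j$ plus a linear form in the earlier coordinates. By choosing $\xi_1,\xi_2,\dots$ successively large enough, we obtain a vector $\xi$ with $z_j^P(\xi)>0$ for all $j$ and $P$.

Follow the ray $\beta-\tau\xi$, $\tau\ge0$. It meets each of the hyperplanes at most once and eventually stays in $K_\emptyset$, where all outputs vanish. While it is in $K_P$, the output $\sigma(z_j)$ has slope $-z_j^P(\xi)$ if $j\in P$, and slope zero otherwise. Integrating the slope gives

$$\sigma(z_j(\beta))=\sum_{P\ni j}z_j^P(\xi)\,\Lambda_P(\beta),$$

where $\Lambda_P(\beta)$ is the length of $\{\tau\ge0:\beta-\tau\xi\in K_P\}$.

For nonempty $P$, put $\lambda_i=z_i^P(\beta)/z_i^P(\xi)$ and $\mu=\max(\{0\}\cup\{\lambda_i:i\notin P\})$. The ray is in $K_P$ exactly when $\tau<\lambda_i$ for $i\in P$ and $\tau>\lambda_i$ for $i\notin P$. Therefore

$$\begin{aligned}
\Lambda_P&=\sigma\Big(\min_{i\in P}\lambda_i-\mu\Big)=\min_{i\in P}\max(\lambda_i,\mu)-\mu\\
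&=\sum_{J\subseteq P}(-1)^{|J|+1}\max\big(\{0\}\cup\{\lambda_i:\ i\in J\text{ or }i\notin P\}\big).
\end{aligned}$$

The last step is the inclusion–exclusion formula for a minimum, with $J=\emptyset$ contributing $-\mu$. There are at most $3^M$ pairs $(J,P)$. Hence all outputs are linear combinations of one common list of at most $3^M$ maxima, each of at most $p=M+1$ linear forms in $u$.

**Computing the maxima.** By Fact 1, a maximum of $p$ numbers is computed without biases by two hidden layers with $2^{O(p\log p)}$ units. The first layer consists of the functions $\sigma(z_i-z_j)$ and $\sigma(\pm z_i)$. Placing $3^M$ such networks in parallel gives the bound on $S_2$.

For three hidden layers, let $\nu=\lceil\sqrt p\,\rceil$. Repeating entries if necessary, arrange the numbers in $\nu$ blocks of size $\nu$, with block maxima $w_1,\dots,w_\nu$. Each $\max(w_i,w_j)$ is a maximum of at most $2\nu$ of the original numbers, so two hidden layers compute all of these with $2^{O(\nu\log\nu)}$ units. By Fact 1 applied to $w_1,\dots,w_\nu$, one more layer of at most $(6\nu)^\nu$ units gives the overall maximum. Thus $S_3(M)\le3^M\,2^{O(\sqrt M\log M)}=2^{O(M)}$. ∎

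## D. Theorem 2 Proof

A ReLU feedforward network with at most $k$ hidden layers of at most $n$ units is realized by a stack with zero recurrent weights. Missing layers are filled with identities, which is possible because activations are nonnegative.

Suppose that the network computes $F$, and that the stack has an equivalent d-RNN with $N$ units and delay at most $d$. Take $T=1$ and unroll (1). This expresses $F$ by a network with at most $d+1$ hidden layers of $N$ units. By adding identity layers, we may assume that there are exactly $d+1$.

**Part (a).** Let $m\ge2$, $I=(-1,1)^m$, and

$$\varphi(u)=\sigma\big(\sigma(u_1)-\sigma(u_2)\big).$$

This function has two hidden layers of at most two units. We show that no network with one hidden layer agrees with it on $I$.

Since $\sigma(z)=(z+|z|)/2$, such a network is an affine function plus $\sum_Hc_H|\ell_H|$. Here the $H$ are finitely many distinct hyperplanes, $\ell_H=0$ is an equation of $H$, and $c_H\ne0$. Where $u_2<0$, we have $\varphi=\sigma(u_1)$, so the hyperplane $u_1=0$ must occur in the sum. The network is then non-differentiable at every point of this hyperplane that lies on no other $H$. However, $\varphi$ vanishes near every point with $u_1=0$ and $u_2>0$. This contradiction proves (a).

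**Part (b).** Let $m=\lfloor n/4\rfloor\ge2$ and $r=\lfloor(k-2)/d\rfloor\ge1$, and take $\Gamma$ from Lemma 3. Define

$$F_0=\varphi,\qquad F_j=F_{j-1}\circ\Gamma.$$

Then $F_d$ has $dr+2\le k$ hidden layers of at most $n$ units.

Fix $N<2^{(m+1)r}$. We show by induction on $j$ that no network with $j+1$ hidden layers of $N$ units agrees with $F_j$ on $I$. The case $j=0$ was proved in (a).

Suppose that such a network exists for some $j\ge1$. Its nonconstant first-layer pre-activations vanish on at most $N$ hyperplanes. Together these meet at most

$$N\,2^{(m-1)r}<4^{mr}$$

of the sets in Lemma 3, so some set $B$ meets none of them. Since $B$ is convex, the first layer is affine on $B$. Precompose the network with the affine inverse of $\Gamma|_B:B\to I$, and absorb the first layer into the second. The result has $j$ hidden layers of $N$ units and agrees with $F_{j-1}$ on $I$, a contradiction.

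Taking $j=d$ gives $\mathcal N(k,n,d)\ge2^{(m+1)r}\ge2^{nr/4}$.

**Part (c).** Let $\Pi$ be the cyclic shift on $\mathbb R^n$ and $\mathbf e$ the first basis vector. Consider the stack with scalar input, zero biases, zero initial states, and

$$W_x^{(1)}=\mathbf e,\qquad W_x^{(i)}=\mathbf e\mathbf e^\top\ (i\ge2),\qquad W_h^{(i)}=\Pi,\qquad W_o=\mathbf e^\top.$$

On nonnegative inputs, every ReLU acts as the identity. Put $w_t^{(0)}=x_t$ and $w_t^{(i)}=\mathbf e^\top h_t^{(i)}$, with all values zero for $t\le0$. Then $w_t^{(i)}-w_{t-n}^{(i)}=w_t^{(i-1)}$, and so

$$x_t=\sum_{j=0}^k(-1)^j\binom kj y_{t-jn}. \tag{8}$$

Feed positive numbers $x_1,\dots,x_{kn}$ followed by $kn$ zeros. Using (8) for $t=2kn,\dots,kn+1$, we recover $y_{kn},\dots,y_1$ from $y_{kn+1},\dots,y_{2kn}$. Then (8) gives $x_1,\dots,x_{kn}$.

In an equivalent d-RNN, the outputs $y_{kn+1},\dots,y_{2kn}$ are determined by $\hat h_{kn}$, because all later inputs are zero. The map $(x_1,\dots,x_{kn})\mapsto\hat h_{kn}\in\mathbb R^N$ is therefore injective on the positive orthant. It is affine on some open subset, so $N\ge kn$.

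Finally, the $k$-fold iterate of $2\sigma(x)-4\sigma(x-\frac12)$ has $2^k$ linear pieces on $[0,1]$. A hidden layer of $N$ units cuts each existing piece into at most $N+1$ pieces. Hence $(N+1)^{d+1}\ge2^k$. ∎

## E. Lemma 3 Proof

**A family of networks.** Define the feature map $\psi:\mathbb R^m\to\mathbb R^{4m}$ by

$$\psi(u)=\big(\sigma(u_i-a/4)\big)_{1\le i\le m,\ 0\le a\le3}.$$

For a tuple $A=(A_1,\dots,A_r)$ of $m\times4m$ matrices, put $G_j=A_j\psi$ and $G=G_r\circ\dots\circ G_1$. This is a network with $r$ hidden layers of $4m$ units. Each $G_j$ is affine on each of the cells

$$Q_s=\prod_{i=1}^m\Big(\frac{s_i}4,\frac{s_i+1}4\Big),\qquad s\in\Sigma=\{0,1,2,3\}^m.$$

Let $A^0$ be the tuple for which every $G_j$ applies to each coordinate the sawtooth

$$\zeta(x)=4\sigma(x)-8\sigma(x-\tfrac14)+8\sigma(x-\tfrac12)-8\sigma(x-\tfrac34).$$

At $A^0$, each $G_j$ maps each cell bijectively onto $(0,1)^m$.

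Let $c=(\frac12,\dots,\frac12)$. For a word $w=(s^1,\dots,s^r)\in\Sigma^r$, define points backwards by

$$u_w^{r+1}=c,\qquad u_w^j\in Q_{s^j},\qquad G_j(u_w^j)=u_w^{j+1}.$$

These points exist and are unique at $A^0$. By continuity, there is an open neighborhood $\mathcal U$ of $A^0$ on which every $G_j$ has an invertible linear part on every cell, and all the $u_w^j$ exist and depend smoothly on $A$. The point $u_w^j$ depends only on $s^j,\dots,s^r$ and $A_j,\dots,A_r$. We write $u_w=u_w^1$.

**Large sets of letters have large feature rank.** After shrinking $\mathcal U$, the following holds throughout $\mathcal U$.

> $(*)$ Fix $j$ and a tail $(s^{j+1},\dots,s^r)$. If $s^j$ ranges over a set $Z\subseteq\Sigma$ with $|Z|>2^{m-1}$, then the vectors $\psi(u_w^j)$ span a space of dimension greater than $m$.

This is a finite list of open conditions, so it suffices to check it at $A^0$. There, coordinate $i$ of $u_w^j$ is one of four numbers $x_{i,b}\in(b/4,(b+1)/4)$, selected by $b=s_i^j$. The matrix $(\sigma(x_{i,b}-a/4))_{a,b}$ is triangular with positive diagonal. Hence one invertible linear map sends the vectors $\psi(u_w^j)$ to the vectors $\chi_{s^j}\in\{0,1\}^{4m}$, where $\chi_s$ concatenates the one-hot encodings of $s_1,\dots,s_m$.

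Suppose that the $\chi_s$ with $s\in Z$ span a space of dimension at most $m$. Their first four coordinates sum to $1$, so their affine hull has dimension $D\le m-1$. Some $D$ coordinates determine a point of this hull, so it contains at most $2^D$ binary vectors. Thus $|Z|\le2^{m-1}$, which proves $(*)$.

**Choice of weights.** For nonempty $S\subseteq\Sigma^r$, let $X_S(A)$ be the $|S|\times(m+1)$ matrix with rows $(1,u_w^\top)$, $w\in S$. Choose $A\in\mathcal U$ that maximizes $\sum_S\operatorname{rank}X_S(A)$. No rank can decrease under a sufficiently small perturbation, so by maximality every rank is constant near $A$. We claim that

$$\operatorname{rank}X_S(A)\le m\quad\Longrightarrow\quad|S|\le2^{(m-1)r}. \tag{9}$$

Suppose that $X=X_S(A)$ has rank at most $m$. Let $\mathcal C$ be its column space, and choose a nonzero vector $\bar\alpha=(\alpha_0,\alpha)$ in its kernel. Since the first column consists of ones, $\alpha\ne0$.

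Along any smooth curve $A(\varepsilon)$ through $A$, the rank is locally constant. By Cramer's rule applied to a maximal nonsingular minor, $\bar\alpha$ extends to a smooth family with $X(\varepsilon)\bar\alpha(\varepsilon)=0$. Differentiating at $\varepsilon=0$ gives

$$\dot X\bar\alpha=-X\dot{\bar\alpha}\in\mathcal C. \tag{10}$$

Fix a layer $j$. Let $D_w$ be the derivative of $G_j\circ\dots\circ G_1$ at $u_w$, which is invertible. The row vectors $\alpha^\top D_w^{-1}$ are nonzero, so we can choose $v\in\mathbb R^m$ such that

$$\eta_w=\alpha^\top D_w^{-1}v\ne0\qquad\text{for all }w\in S.$$

For $1\le p\le4m$, consider the curve that adds $\varepsilon v$ to column $p$ of $A_j$. It leaves $u_w^{j+1}$ unchanged. Differentiating $G_j\circ\dots\circ G_1(u_w)=u_w^{j+1}$ gives

$$D_w\dot u_w+\psi_p(u_w^j)\,v=0,\qquad\text{hence}\qquad\alpha^\top\dot u_w=-\eta_w\,\psi_p(u_w^j).$$

By (10), the vector $(\eta_w\psi_p(u_w^j))_{w\in S}$ belongs to $\mathcal C$ for every $p$. Since $\dim\mathcal C\le m$ and all $\eta_w$ are nonzero, the matrix with rows $\psi(u_w^j)^\top$, $w\in S$, has rank at most $m$.

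By $(*)$, each tail $(s^{j+1},\dots,s^r)$ is therefore preceded by at most $2^{m-1}$ different letters $s^j$ among the words of $S$. This holds for every $j$. Counting the words from the last letter to the first gives $|S|\le2^{(m-1)r}$, which proves (9).

**From points to sets.** Near each $u_w$, the map $G$ is affine and invertible, and $G(u_w)=c$. For small $\delta>0$, the corresponding inverse branch sends $c+\delta I$ onto an open parallelepiped $B_w\subset I$ around $u_w$. Put $\Gamma=(G-c)/\delta$. Then (i) holds for the $4^{mr}$ sets $B_w$.

By (9), $X_S(A)$ has full column rank whenever $|S|>2^{(m-1)r}$. There are finitely many sets $S$, so for small enough $\delta$ this remains true when each $u_w$ is replaced by any point of $B_w$. Points on a common affine hyperplane give a matrix of rank at most $m$. Hence no hyperplane meets more than $2^{(m-1)r}$ of the sets $B_w$, which is (ii). ∎

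## F. Proposition 1 Proof

Take the stack with zero recurrent weights that computes the $k$-fold iterate $\theta_k$ of $\tanh$. As in Appendix D, an equivalent d-RNN with delay $d$ gives a tanh network $\Psi:\mathbb R\to\mathbb R$ with $L=d+1$ hidden layers and $\Psi=\theta_k$. We show that $L\ge k$.

For any such network, we define closed countable sets $E_j\subset\mathbb C\setminus\mathbb R$ such that the units of the first $j$ layers extend holomorphically to the connected set $\mathbb C\setminus E_j$. Start with $E_0=\emptyset$. Obtain $E_j$ from $E_{j-1}$ by adding the points at which some pre-activation of layer $j$ equals a pole of $\tanh$.

Pre-activations are real on $\mathbb R$, so none is identically equal to a pole. By the identity theorem, the added points have no accumulation point outside $E_{j-1}$. Thus $E_j$ is closed and countable, and its derived set (its set of accumulation points) lies in $E_{j-1}$. The $L$-th derived set of $E_L$ is therefore empty.

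Apply the same construction to the network $\theta_k$, and let $P_j$ be the set of points added at stage $j$. These are poles of $\theta_j$, and $P_1\ne\emptyset$. In every punctured neighborhood of a pole, $\theta_j$ takes all sufficiently large complex values, including poles of $\tanh$. Hence, for $j<k$, every point of $P_j$ is an accumulation point of $P_{j+1}$.

The extensions of $\Psi$ and $\theta_k$ agree outside a closed countable set. So $\Psi$ cannot be holomorphic at a point of $P_k$, and the set $E_L$ of $\Psi$ contains $P_k$. Its $(k-1)$-th derived set then contains $P_1$ and is nonempty. This forces $k-1<L$, that is, $d\ge k-1$. ∎
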